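\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bR}{\mathbf{R}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{The Exact Error Floor of Fault Tolerant Federated Learning with Per-Client Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When data is heterogeneous, a federated learning server cannot easily tell a faulty client from an unusual one. DiverseFL, due to Prakash et al., addresses this by having each of $N$ clients deposit $s$ of its $n$ data points in a secure enclave before training. However, its error bound grows with the heterogeneity, does not improve with $N$ or $n$, and has a contraction factor that always exceeds one. We determine the best error that any protocol can reach in this model, including the leading constant, when the dimension $d$ is large compared with $N$. We propose \textit{ResidualFL}, which weights the differences between client gradients and enclave gradients through a semidefinite program. For strongly convex objectives, arbitrary heterogeneity and any number $f$ of faulty clients per round, it converges linearly to within $(1+o(1))(\sigma_1/\mu)\sqrt{d/\neff}$ of the optimum. Here $\sigma_1$ is the gradient noise level, $\mu$ is the strong convexity constant, and $\neff\in[Ns,Nn]$ is an explicit effective sample size. We prove a lower bound with the same constant for every protocol. The two bounds reveal a sharp threshold below one half: client updates improve on the deposited samples exactly when $f/N<\frac49-\frac{s}{9(n-s)}$.
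\end{abstract}

\section{Introduction}
Federated learning (FL) trains one model on data that stays with its owners \cite{mcmahan}. The server sees only the updates that clients report, and a single faulty report can ruin their average \cite{blanchard}. For IID data, robust aggregation solves this problem at nearly optimal statistical rates, provided that most clients are normal \cite{chen,yin,zhu}.

For non-IID data, robust aggregation has an unavoidable error floor that grows with the dissimilarity of the clients. Its size is well understood \cite{karimireddy,allouah,ruan}, and accelerated methods are available \cite{gaucher}. To go below it, the server needs information that faults cannot alter.

One option is a clean dataset at the server, as in FLTrust \cite{fltrust} and semi-verified learning \cite{charikar}. Liu et al.\ \cite{liu} obtain order-optimal rates in this way with a faulty majority, for IID clients and a clean dataset hidden from the adversary. Bant \cite{bant} and BR-DRAG \cite{drag} allow non-IID clients. Both analyses assume bounded heterogeneity, and the bound for Bant retains an additive heterogeneity term.

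Prakash et al.\ \cite{diversefl} proposed collecting a small clean sample from \textit{every} client in a trusted execution environment (TEE). Their algorithm, DiverseFL, accepts an update if its direction and length resemble those of a \textit{guiding update} computed on that client's sample. For strongly convex losses and any number of faults, their theorem states a bound of the form
\begin{equation}\label{eq:old}
\norm{\theta^{(i)}-\theta^*}\le(1-\rho)^i\norm{\theta^{(0)}-\theta^*}+\frac{\alpha}{\rho}\,O\Big(\sigma_1\sqrt{\tfrac{d+\log(N/\delta)}{s}}+\beta\Big),
\end{equation}
where $\alpha$ is the step size, $\beta$ bounds the heterogeneity and $\delta$ is the failure probability. This floor is the same for one fault as for $N-1$, and it gains nothing from the data that clients keep. Moreover, $\rho$ is always negative (Section~\ref{sec:old}). We ask what per-client samples can achieve at best.

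\textbf{Our contributions}: We answer this question with the exact leading constant in the regime $d\gg N$, which is the regime of the experiments in \cite{diversefl}. Let $\epsilon=f/N$ and $a=s/(n-s)$, with $s\le n/2$. The optimal error is
\begin{equation}\label{eq:main}
(1+o(1))\,\frac{\sigma_1}{\mu}\sqrt{\frac{d}{\neff}},\qquad\text{where}\qquad \frac{N}{\neff}=\frac{1-\cG}{s}+\frac{\cG}{n}.
\end{equation}
The \textit{gain} $\cG\in[0,1]$ is zero for $\epsilon\ge(4-a)/9$. For smaller $\epsilon$ it is
\begin{equation}\label{eq:gain}
\cG=\begin{cases}
\big(1-\epsilon-\sqrt{\epsilon(\epsilon+a)}\big)^2 & \text{if } 4\epsilon^3\le(\epsilon+a)(1-2\epsilon)^2,\\[1mm]
(1-2\epsilon)(1+c)(1-c/2)^2,\quad c=\big(\frac{2(\epsilon+a)}{1-2\epsilon}\big)^{1/3} & \text{otherwise.}
\end{cases}
\end{equation}
The first case includes all $\epsilon\le1/4$.

\begin{itemize}
\item \textit{Aggregation of residuals}: ResidualFL subtracts each guiding gradient from the corresponding report, which cancels the heterogeneity. It then chooses weights for these residuals by solving a convex program whose size does not depend on $d$.
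\item \textit{Convergence analysis}: Theorem~\ref{thm:upper} gives linear convergence, with factor $1-\mu/(2L)$, to the error \eqref{eq:main}. It needs no heterogeneity bound and no convexity of the local losses. The faulty set may change in every round, and the faults may depend on the samples in the TEE.
\item \textit{Matching lower bound}: Theorem~\ref{thm:lower} shows that no protocol improves the constant in \eqref{eq:main}, whatever its number of rounds, message size or running time. In particular, the threshold $(4-a)/9$ is a property of the model.
\end{itemize}

Several ingredients come from earlier work. Summing the residuals is close to the problem of summing a sparse family of Gaussian mean vectors, for which Collier and Dalalyan \cite{collier} give order-wise bounds. Near-orthogonality of clean vectors is used for filtering by Canonne et al.\ \cite{canonne}. Relaxing the indicator of the clean set to its moments follows the sum-of-squares approach to robust statistics \cite{hopkins,kothari}. Our noise assumptions and the covering argument over models follow \cite{chen,fltrust,diversefl}. To our knowledge, the formula \eqref{eq:gain}, the weighting rule that attains it and the fault strategy that forces it are new. The formal statements and proofs are in the Appendices.

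\section{Problem Setup}
We describe the learning problem, the faults, and the information held by the TEE. The model is that of the convergence theorem in \cite{diversefl}, with full participation and one gradient step per round.

\subsection{Federated Learning with Gradient Descent}
Client $j\in[N]$ holds points $\zeta_{j,1},\dots,\zeta_{j,n}$ drawn from a distribution $\mathcal D_j$, and all $Nn$ points are independent. For a loss $l$ and a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior, the goal is to find
\[
\theta^*=\arg\min_{\theta\in\Theta}F(\theta),\qquad F=\frac1N\sum_{j=1}^NF_j,\qquad F_j(\theta)=\E_{\zeta\sim\mathcal D_j}\,l(\theta;\zeta).
\]
The objective includes the clients that become faulty. The \textit{heterogeneity} is $\sup_{j,\theta}\norm{\nabla F_j(\theta)-\nabla F(\theta)}$. We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\circ$ for the entrywise product.

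\subsection{Fault Model}
In each round at most $f$ clients are faulty, where $f\in\{0,\dots,N\}$ is known. A faulty client reports an arbitrary vector. The faulty set and its reports may depend on all the data, on the distributions and on the history of training.

\subsection{Trusted Samples}
Before training, each client gives its first $s$ points, uncorrupted, to the TEE, where $1\le s\le n/2$. The \textit{local gradient} and the \textit{guiding gradient} of client $j$ are
\[
g_j(\theta)=\frac1n\sum_{m=1}^n\nabla l(\theta;\zeta_{j,m}),\qquad \widetilde g_j(\theta)=\frac1s\sum_{m=1}^s\nabla l(\theta;\zeta_{j,m}).
\]
Put $\tau=\sqrt{1/s-1/n}$. Since $\tau^2a=1/n$, the definition of $\neff$ can be written as
\begin{equation}\label{eq:neff}
N/\neff=\tau^2(1+a-\cG).
\end{equation}

\section{The Proposed ResidualFL Algorithm}
We first give the algorithm, and then explain its design and the origin of the threshold $4/9$.

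\subsection{Description of ResidualFL}
For $\epsilon<1/2$ and $0\le q\le\epsilon$, define
\begin{equation}\label{eq:lambda}
\lambda(q)=\frac{\big[1-2\epsilon+q-\sqrt{(\epsilon+a)q}\,\big]_+}{1-2\epsilon+2q},\qquad q_*=\min\Big\{\epsilon,\ \Big(\frac{(\epsilon+a)(1-2\epsilon)^2}{4}\Big)^{1/3}\Big\}.
\end{equation}
When $f\ge1$ and $\cG>0$, the algorithm uses the constant $k=\sqrt{(\epsilon+a)/q_*}\,/\lambda(q_*)$. Round $i$ also uses a length threshold $\Lambda=\Lambda_i>0$ and a tolerance $\eta=\eta_i\in(0,1]$, which are set in Theorem~\ref{thm:upper}. Step 1 is run once, and Steps 2--5 are run in every round, starting from any $\theta^{(0)}\in\Theta$.

\textbf{Step 1: Sample deposit.} Each client sends its $s$ points to the TEE.

\textbf{Step 2: Client reports.} The server broadcasts $\theta=\theta^{(i-1)}$. Client $j$ returns $z_j$, which equals $g_j(\theta)$ if the client is normal.

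\textbf{Step 3: Residuals.} The TEE computes $u_j=(z_j-\widetilde g_j(\theta))/\tau$, and resets $u_j$ to zero if $\norm{u_j}>\Lambda$. It forms the $N\times N$ matrices $G$ and $K=I+G$, where
\[
G_{jj}=0,\qquad G_{jj'}=\frac{u_j\cdot u_{j'}}{(1+\eta)\Lambda^2}\quad(j\ne j').
\]

\textbf{Step 4: Weights.} If $f=0$, set $w=\mathbf 1$. If $\cG=0$, set $w=0$. Otherwise let $\cP$ be the set of symmetric $N\times N$ matrices $P$ such that, with $h$ denoting the diagonal of $P$,
\begin{equation}\label{eq:P}
P\succeq hh^\top,\qquad \sum_jh_j=N-f,\qquad -\eta\Diag(h)\preceq P\circ G\preceq\eta\Diag(h).
\end{equation}
Define
\[
Q_P(w,b)=w^\top Kw-2w^\top K(h\circ b)+b^\top(P\circ K)b,\qquad J_P(w,b)=Q_P(w,\mathbf 1)+k\,Q_P(w,b),
\]
and take $w$ from a solution of
\begin{equation}\label{eq:game}
\min_{w,b\in[-1,1]^N}\ \max_{P\in\cP}\ J_P(w,b).
\end{equation}
If $\cP$ is empty, set $w=0$.

\textbf{Step 5: Global update.} With $\Pi_\Theta$ the projection onto $\Theta$, the TEE computes
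\[
\widehat g=\frac1N\sum_{j=1}^N\big(\widetilde g_j(\theta)+\tau w_ju_j\big),\qquad\theta^{(i)}=\Pi_\Theta\big(\theta-\widehat g/L\big).
\]

\begin{remark}
Communication and sample sharing are the same as in DiverseFL. Forming $G$ costs $O(N^2d)$ operations. Problem \eqref{eq:game} is convex in $(w,b)$ and affine in $P$, with $O(N^2)$ variables and semidefinite constraints. We treat it as solved exactly.
\end{remark}

\subsection{Effectiveness of residual aggregation}\label{sec:why}
Define the true residuals and the sampling error of the full data by
\begin{equation}\label{eq:r}
r_j=\frac{g_j-\widetilde g_j}{\tau}\quad(j\in[N]),\qquad r_0=\sqrt{Nn}\,\Big(\nabla F-\frac1N\sum_jg_j\Big).
\end{equation}
Then
\begin{equation}\label{eq:S}
\nabla F-\widehat g=\frac\tau N\Big(S-\sum_jw_ju_j\Big),\qquad S=\sqrt{Na}\,r_0+\sum_{j=1}^Nr_j .
\end{equation}
However different the clients are, at a fixed model $r_1,\dots,r_N$ are independent and centered. In high dimension they are therefore nearly orthogonal. A set of $N-f$ clients is a plausible normal set if its reported residuals are nearly orthogonal too. The set $\cP$ is a relaxation of the mixtures of plausible sets, in which $h_j$ acts as the probability that client $j$ is normal. Up to an additive constant, $J_P$ bounds the normalized squared error under the hypothesis $P$.

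To see why a faulty minority can defeat every rule, take $N=9$, $f=4$ and $a\approx0$, with standard Gaussian residuals. Divide the clients into three pairs and one triple, and make one random member of each group faulty. In each pair, the faulty client reports the negative of its partner's residual. In the triple, the faulty client $j$ reports $u_j=-z/2$, where $z$ is the sum of the four true residuals of the faulty clients. This is again a standard Gaussian vector, so all $24$ possible faulty sets give the same law of reports. Now $S$ is the sum of the five normal reports minus $2u_j$, and the average of this expression over the $24$ sets is zero. The best estimate of $S$ thus ignores the reports.

\section{Performance of ResidualFL}
We compare \eqref{eq:main} with earlier guarantees and state its scope. The comparisons are analytical, and we report no experiments.

\subsection{Comparison with DiverseFL}\label{sec:old}
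In \cite{diversefl}, $1-\rho$ is at least $\sqrt{1-x^2}+(1+\epsilon_3)x$, where $x=\mu/(2L)$ and $\epsilon_3>0$ is the upper length threshold. Since $\sqrt{1-x^2}\ge1-x$, this gives $\rho<0$. The condition $|1-\rho|<1$, under which \eqref{eq:old} yields convergence, therefore never holds.

A different analysis could not remove $\beta$. Take noiseless losses $F_j(\theta)=\frac\mu2(\theta-\nu_j)^2$, with $\nu_j=\beta/\mu$ for the faulty clients and $\nu_j=0$ for the rest. Let the faulty clients multiply their updates by $3/2$. They pass the tests of DiverseFL at its published thresholds $(0,0.5,2)$. From any start in $(0,\beta/\mu)$, the iterates converge to $\frac{3\epsilon}{2+\epsilon}\frac\beta\mu$, which is at distance $\frac{\epsilon(1-\epsilon)}{2+\epsilon}\frac\beta\mu$ from $\theta^*$. In contrast, the floor \eqref{eq:main} vanishes with the noise.

\subsection{Comparison with Other Benchmarks}
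\noindent\textbf{Oracle}: A server that knew the faulty set could use $g_j$ for normal clients and $\widetilde g_j$ for faulty ones. In \eqref{eq:neff}, this replaces $1+a-\cG$ by $\epsilon+a$. We have
\begin{equation}\label{eq:oracle}
\epsilon+a\le1+a-\cG\le4(\epsilon+a).
\end{equation}
The left inequality follows from $\cG\le[1-2\epsilon]_+$ (Lemma~\ref{lem:param}). The right one is immediate for $\epsilon\ge1/4$, and for $\epsilon\le1/4$ the middle term equals $(1-\epsilon)(\sqrt{\epsilon+a}+\sqrt\epsilon)^2$. Not knowing the faulty set thus costs a factor of at most two, and the floor has order
\[
\frac{\sigma_1}{\mu}\sqrt{\frac{d}{Nn}+\frac{\epsilon d}{Ns}} .
\]

\noindent\textbf{Deposited samples alone}: Ignoring the clients gives $\neff=Ns$. ResidualFL improves on this error by a factor of order $\min\{\epsilon^{-1/2},\sqrt{n/s}\}$. Relative to the term $\sigma_1\sqrt{d/s}$ in \eqref{eq:old}, it gains a further factor $\sqrt N$.

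\noindent\textbf{Other aggregators}: When the clients are almost identical, methods that exploit their similarity can do better. Any such method with a known gradient error bound $e$ can be combined with ours, by projecting $\widehat g$ onto the ball of radius $e$ around its estimate. That ball contains $\nabla F$, so the projection does not increase our gradient error and also makes it at most $2e$.

\subsection{Scope}
Theorem~\ref{thm:upper} is non-asymptotic and allows any $N$ and $d$. For $N>d$ its floor has order $(\sigma_1/\mu)\sqrt{N/\neff}$ at constant confidence, which we do not claim to be optimal. The constant is shown to be exact when $d\gg N+\log(1/\delta)$, the noise in the curvature is small relative to $\mu$, and heterogeneity $\beta\gg\sigma_1\sqrt{d/s}$ is allowed. For $N/4<f<N/2$, rounding leaves a further factor $1-1/(6N)$ in the lower bound on the squared error. The algorithm uses $f$ and the constants in the assumptions.

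\section{Conclusion}
A small clean sample from each client removes heterogeneity from the error floor of fault tolerant FL. In high dimension, the remaining error is that of fault-free learning from $\neff$ points, and no protocol has a smaller one. Client updates stop helping at a fault fraction just below $4/9$. We leave open the exact constant when $d$ is comparable to $N$, and the effect of several local steps per round.

\appendices
\section{Convergence Analysis}
We use the assumptions of \cite{diversefl}, without the bound on heterogeneity and with convexity required only of $F$. As in \cite{fltrust}, the empirical Lipschitz condition is placed on gradients.

\smallskip
\noindent\textit{Assumption 1} (Strong convexity). \textit{$F$ is $\mu$-strongly convex on $\Theta$, and $\Theta$ has diameter at most $D$.}

\smallskip
\noindent\textit{Assumption 2} (Smoothness). \textit{$\nabla F$ is $L$-Lipschitz on $\Theta$. With probability at least $1-\delta/2$, all the maps $g_j$ and $\widetilde g_j$ are $L_1$-Lipschitz on $\Theta$.}

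\smallskip
\noindent\textit{Assumption 3} (Sub-exponential noise). \textit{Let $\Xi_j(\theta)=\nabla l(\theta;\zeta)-\nabla F_j(\theta)$ with $\zeta\sim\mathcal D_j$. There are $\sigma_1,\sigma_2>0$ and $\gamma_1,\gamma_2\ge0$ such that, for all $j$ and all $\theta\in\Theta\setminus\{\theta^*\}$,}
\begin{align*}
\E\exp\big(v\cdot\Xi_j(\theta^*)\big)&\le e^{\sigma_1^2\norm v^2/2}&&\text{if }\gamma_1\norm v\le1,\\
\E\exp\Big(\frac{v\cdot(\Xi_j(\theta)-\Xi_j(\theta^*))}{\norm{\theta-\theta^*}}\Big)&\le e^{\sigma_2^2\norm v^2/2}&&\text{if }\gamma_2\norm v\le1.
\end{align*}

For $\delta\in(0,1)$, put $L_2=\max\{L,L_1\}$ and
\begin{gather*}
t=N+\log(1/\delta),\qquad\kappa=(t/d)^{1/4}+(t/d)^{1/2},\qquad d_2=t+d\log\big(e+DL_2\sqrt{Nn}/\sigma_1\big),\\
\Gamma_1=\sigma_1\sqrt{d/\neff},\qquad\Gamma_2=\sigma_2\sqrt{d_2/\neff}.
\end{gather*}

\begin{theorem}\label{thm:upper}
There are absolute constants $C_1,C_2$ with the following property. Let Assumptions 1--3 hold, let $0\le f\le N$, and suppose that
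\begin{equation}\label{eq:cond}
s\ge C_2\max\Big\{\frac{(d+t)\gamma_1^2}{\sigma_1^2},\frac{d_2\gamma_2^2}{\sigma_2^2}\Big\},\qquad\Gamma_2\le\frac{\mu}{C_2}.
\end{equation}
Define
\[
D_i=\Big(1-\frac{\mu}{2L}\Big)^iD+\Big(1+C_2\kappa+C_2\sqrt{\Gamma_2/\mu}\Big)\frac{\Gamma_1}{\mu},
\]
and run ResidualFL with
\[
\Lambda_i=(1+C_1\kappa)\sigma_1\sqrt d+C_1\sigma_2\sqrt{d_2}\,D_{i-1},\qquad
\eta_i=\min\Big\{1,\ \frac{C_1(\sigma_1\sqrt t+\sigma_2\sqrt{d_2}\,D_{i-1})}{\Lambda_i}\Big\}.
\]
Then, with probability at least $1-\delta$, we have $\norm{\theta^{(i)}-\theta^*}\le D_i$ for all $i\ge0$ and all behaviors of the faulty clients.
\end{theorem}

The first condition in \eqref{eq:cond} is the counterpart of the hypotheses of Lemma 3 in \cite{diversefl}, and it is void for sub-Gaussian noise. The second constrains $\neff$ rather than $s$.

\begin{proof}
We use four lemmas. The first identifies the gain, the next two bound the aggregation error deterministically, and the last verifies the hypotheses of that bound. The letter $C$ denotes absolute constants that may change from line to line.

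\begin{lemma}\label{lem:param}
Let $\epsilon<1/2$ and $\phi(q)=(1-2\epsilon+2q)\lambda(q)^2$.
\begin{enumerate}
\item[(i)] $\cG=\phi(q_*)=\min_{[0,\epsilon]}\phi\le1-2\epsilon$, and $\phi'\le1/8$ on $(0,\epsilon]$.
\item[(ii)] Suppose that $f\ge1$ and $\cG>0$. Put $\lambda=\lambda(q_*)$ and $\psi(p)=(1-p)(1-\lambda)^2+(1+k)\lambda^2p$. Then $0<\lambda<1$, $k\ge1$, $(k+2)\lambda\ge2$, and
\begin{equation}\label{eq:dual}
(1+1/k)(\epsilon+a)+\psi(\epsilon)=1+a-\cG .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The case $\epsilon=0$ is trivial. Write $\Delta=1-2\epsilon$ and $c(q)=\sqrt{(\epsilon+a)/q}\ge1$. Differentiation gives
\begin{equation}\label{eq:phi}
\phi'(q)=\lambda(q)\big(2-c(q)-2\lambda(q)\big)=\lambda(q)\,\frac{2q-c(q)\Delta}{\Delta+2q}.
\end{equation}
The first expression is at most $\lambda(q)(1-2\lambda(q))\le1/8$. In the second, $2q-c(q)\Delta$ is increasing and vanishes at $q^3=(\epsilon+a)\Delta^2/4$. Hence $q_*$ minimizes $\phi$, and $\phi(q_*)\le\phi(0)=\Delta$.

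Since $\Delta+q\ge2\sqrt{\Delta q}$, the minimum can be zero only if $4\Delta\le\epsilon+a$, that is, if $\epsilon\ge(4-a)/9$. Conversely, in that case $\epsilon\ge1/3$ because $a\le1$. So $q=\Delta$ is admissible, and $\phi(\Delta)=0$. When the minimum is positive, $q_*=\epsilon$ gives the first line of \eqref{eq:gain}. If instead $q_*<\epsilon$, then $2q_*=c\Delta$ and $\lambda(q_*)=1-c/2$ with $c=c(q_*)$, which gives the second line.

For (ii), let $c=c(q_*)=k\lambda$. We have $0<\lambda<1$ by \eqref{eq:lambda}, so $k\ge1$. By \eqref{eq:phi}, $c+2\lambda\ge2$, with equality if $q_*<\epsilon$. Substitute
\[
\epsilon+a=c^2q_*,\qquad\cG=2\lambda(\Delta+q_*-cq_*)-\lambda^2(\Delta+2q_*)
\]
in \eqref{eq:dual}. The left side minus the right side becomes $\lambda(\epsilon-q_*)(c+2\lambda-2)=0$.
\end{proof}

The next lemma is the main step. It uses two published facts about a real matrix $X$.
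\begin{itemize}
\item \textit{Schur's bound} \cite[Sec.~5.5]{horn}. If $W_{ij}=\langle\alpha_i,\alpha'_j\rangle$ for vectors in a Hilbert space, then $\norm{W\circ X}\le\max_i\norm{\alpha_i}\,\max_j\norm{\alpha_j'}\,\norm X$.
\item \textit{Arveson's distance formula} \cite{arveson}, in finite dimension. Attach a real number $x_j$ to each row and $p_i$ to each column. There is a matrix $Y$ with $Y_{ji}=X_{ji}$ whenever $x_j>p_i$, whose norm is the maximum over $y\in\mathbb R$ of the norm of the submatrix of $X$ on $\{j:x_j>y\}\times\{i:p_i\le y\}$.
\end{itemize}

\begin{lemma}\label{lem:game}
If $f\ge1$, $\cG>0$ and $\cP\ne\emptyset$, the value of \eqref{eq:game} is at most $(1+8\sqrt\eta)\big(N\psi(\epsilon)+3\sqrt\eta\,f\big)$.
\end{lemma}
\begin{proof}
Rescale so that $(1+\eta)\Lambda^2=1$. Let $\mathbf e_j$ be the standard basis of $\mathbb R^N$. The padded vectors
\begin{equation}\label{eq:pad}
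\widehat u_j=\Big(u_j,\ \sqrt{1-\norm{u_j}^2}\,\mathbf e_j\Big)\in\mathbb R^{d+N}
\end{equation}
have Gram matrix $K$. Fix $P\in\cP$. As $P\succeq hh^\top$, we have $h\in[0,1]^N$, and there is a real random vector $\chi$ with mean $h$ and second moment matrix $P$. Put $p_j=1-h_j$. Then $\sum_jp_j=f$ and
\[
\E\chi_j^2=h_j,\qquad\E(1-\chi_j)^2=p_j,\qquad\E\chi_j(1-\chi_j)=0,\qquad Q_P(w,b)=\E\Big\|\sum_j(w_j-b_j\chi_j)\widehat u_j\Big\|^2 .
\]
Thus $J_P$ is convex in $(w,b)$. It is affine in $P$, and $\cP$ is compact and convex. By the minimax theorem, it suffices to find a good $(w,b)$ for this fixed $P$. Set $\xi=\sqrt\eta/4$ and $\eta'=\eta/\xi=4\sqrt\eta$.

\textit{(a) Clients with $h_i+h_j\ge1+\xi$ are nearly orthogonal.} Let $U,V\subseteq[N]$, $x=\min_Uh$ and $y=\min_Vh$, with $x+y\ge1+\xi$. On $U\times V$,
\[
\frac{P_{ij}G_{ij}}{h_ih_j}=G_{ij}+W_{ij}G_{ij},\qquad W_{ij}=\E\Big[\Big(\frac{\chi_i}{h_i}-1\Big)\Big(\frac{\chi_j}{h_j}-1\Big)\Big].
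\]
By \eqref{eq:P}, the matrix on the left has norm at most $\eta/\sqrt{xy}$. Since $\E(\chi_j/h_j-1)^2=p_j/h_j$, Schur's bound gives $\norm{(W\circ G)_{UV}}\le\sqrt{(1-x)(1-y)/(xy)}\,\norm{G_{UV}}$. Therefore
\begin{equation}\label{eq:rect}
\norm{G_{UV}}\le\frac{\eta}{\sqrt{xy}-\sqrt{(1-x)(1-y)}}=\eta\,\frac{\sqrt{xy}+\sqrt{(1-x)(1-y)}}{x+y-1}\le\eta',
\end{equation}
where the last numerator is at most one by Cauchy--Schwarz.

\textit{(b) Reduction to a triangular contraction.} Let $A=\{i:p_i\le\frac12-\xi\}$ and $x_j=[h_j-\xi]_+$. Then $x_j\ge\frac12$ on $A$ and $x_j<\frac12$ off $A$. Consider the random vectors
\[
\chi_j\widehat u_j/\sqrt{h_j}\quad(j\in[N]),\qquad(1-\chi_i)\widehat u_i/\sqrt{p_i}\quad(i\in A),
\]
each taken to be zero if its denominator vanishes. Write their Gram matrix in $L^2$ as $\left(\begin{smallmatrix}X_1&X\\X^\top&X_2\end{smallmatrix}\right)$.

By \eqref{eq:P}, $X_1\preceq(1+\eta)I$. By \eqref{eq:rect} with $U=V=A$ and Schur's bound, $X_2\preceq(1+\eta')I$. Because $\E\chi_i(1-\chi_i)=0$, the entry $X_{ji}$ is $G_{ji}$ times the inner product of $\chi_j/\sqrt{h_j}$ and $(1-\chi_i)/\sqrt{p_i}$. Also, $x_j>p_i$ implies $h_j+h_i>1+\xi$. Hence, by \eqref{eq:rect} and Schur's bound, every submatrix in Arveson's formula has norm at most $\eta'$.

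Take $Y$ from that formula and set $T=(X-Y)/(1+2\eta')$. Then $T_{ji}=0$ whenever $x_j>p_i$, and
\begin{equation}\label{eq:dom}
0\preceq\begin{pmatrix}X_1&X\\X^\top&X_2\end{pmatrix}\preceq(1+2\eta')\begin{pmatrix}I&T\\T^\top&I\end{pmatrix}.
\end{equation}
In particular $\norm T\le1$, and the rows of $T$ indexed by $A$ vanish.

Let $w$ be supported on $A$, and let $b_i=w_i$ on $A$. Put $v=T(\sqrt{p_i}\,w_i)_{i\in A}$. Write $w_j-b_j\chi_j=(w_j-b_j)\chi_j+w_j(1-\chi_j)$, and likewise with $\mathbf 1$ in place of $b$. Applying \eqref{eq:dom} to both terms of $J_P$ gives
\begin{equation}\label{eq:J1}
\frac{J_P(w,b)}{1+2\eta'}\le\sum_{i\in A}\big[h_i(1-w_i)^2+(1+k)p_iw_i^2\big]+\sum_{j\notin A}\big[h_j(1+kb_j^2)-2\sqrt{h_j}\,(1+kb_j)v_j\big].
\end{equation}

\textit{(c) Removing the cross terms.} Put $\bar\lambda=\lambda(2-\lambda)\in(0,1]$. For $0\le x<\frac12$ define the nondecreasing functions
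\[
\bar k(x)=\max\Big\{k,\ \frac{x}{\bar\lambda(1-2x)}\Big\},\qquad m(x)=\bar k(x)-k\ge0 .
\]
For $j\notin A$ choose $b_j=-1/\bar k(x_j)\in[-1,0]$. Evaluating $m$ and $\bar k$ at $x_j$, we have $1+kb_j=m/\bar k$ and $-2\sqrt{h_j}(m/\bar k)v_j\le h_jm/\bar k^2+mv_j^2$. So the $j$th term of the second sum in \eqref{eq:J1} is at most $h_j(1+1/\bar k(x_j))+m(x_j)v_j^2$.

Fix $y\ge0$. A row $j\notin A$ of $T$ with $m(x_j)>y$ is supported on columns with $p_i\ge x_j$, and these have $m(p_i)>y$. Since $\norm T\le1$,
\[
\sum_{j\notin A:\ m(x_j)>y}v_j^2\le\sum_{i\in A:\ m(p_i)>y}p_iw_i^2 .
\]
Integrating over $y$ gives $\sum_{j\notin A}m(x_j)v_j^2\le\sum_{i\in A}m(p_i)p_iw_i^2$. Thus
\begin{equation}\label{eq:J2}
\frac{J_P(w,b)}{1+2\eta'}\le\sum_{i\in A}\big[h_i(1-w_i)^2+(1+\bar k(p_i))p_iw_i^2\big]+\sum_{j\notin A}h_j\Big(1+\frac1{\bar k(x_j)}\Big).
\end{equation}

\textit{(d) One client at a time.} The inequality $(k+2)\lambda\ge2$ is equivalent to $(1+k)\lambda^2\ge\bar\lambda$. Hence
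\begin{equation}\label{eq:psi}
\psi(p)\ge1-p-\bar\lambda(1-2p)\qquad(0\le p\le1).
\end{equation}
We bound the terms of \eqref{eq:J2} in three cases.
\begin{itemize}
\item If $i\in A$ and $\bar k(p_i)=k$, take $w_i=\lambda$. The term equals $\psi(p_i)$.
\item If $i\in A$ and $\bar k(p_i)>k$, put $y=\bar\lambda(1-2p_i)$. Then $0<y\le h_i^2-p_i^2$ and $\bar k(p_i)=p_i/y$. Take $w_i=y/h_i\in[0,1]$. The term equals $h_i-2y+y(y+p_i^2)/h_i^2\le h_i-y$, which is at most $\psi(p_i)$ by \eqref{eq:psi}.
\item If $j\notin A$, then $h_j\le x_j+\xi$ and $\bar k\ge1$ give
\[
h_j/\bar k(x_j)\le\bar\lambda(1-2x_j)+\xi\le-\bar\lambda(1-2p_j)+3\xi .
\]
By \eqref{eq:psi}, the term is at most $\psi(p_j)+3\xi$.
\end{itemize}
Every $j\notin A$ has $p_j>1/4$, so there are at most $4f$ such clients. As $\psi$ is affine, $\sum_j\psi(p_j)=N\psi(\epsilon)$. The right side of \eqref{eq:J2} is therefore at most $N\psi(\epsilon)+12\xi f$, as required.
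\end{proof}

For a matrix $\bR=[r_0,r_1,\dots,r_N]$, let $\off(\bR)$ be the Gram matrix of $r_1,\dots,r_N$ with its diagonal set to zero.

\begin{lemma}\label{lem:agg}
Suppose that at the current model the vectors \eqref{eq:r} satisfy $\norm\bR\le\Lambda$ and $\norm{\off(\bR)}\le\eta\Lambda^2$. Then, for any reports of at most $f$ faulty clients,
\[
\norm{\widehat g-\nabla F}\le(1+8\sqrt\eta)\,\Lambda/\sqrt{\neff}.
\]
\end{lemma}
\begin{proof}
Let $V=N(1+a-\cG)$. By \eqref{eq:neff} and \eqref{eq:S}, we must show that $\norm{S-\sum_jw_ju_j}\le(1+8\sqrt\eta)\Lambda\sqrt V$. Step 3 resets no normal client. If $f=0$, the error is $\sqrt{Na}\norm{r_0}\le\Lambda\sqrt V$. If $\cG=0$, it is $\norm S\le\Lambda\sqrt{Na+N}=\Lambda\sqrt V$.

Otherwise rescale so that $(1+\eta)\Lambda^2=1$, and use the vectors \eqref{eq:pad}. Choose a set $\cN$ of exactly $N-f$ normal clients. Then $P=\mathbf 1_\cN\mathbf 1_\cN^\top$ belongs to $\cP$. Write
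\[
S=z+\sum_{j\in\cN}r_j,\qquad z=\sqrt{Na}\,r_0+\sum_{j\in[N]\setminus\cN}r_j,\qquad Z=Na+f .
\]
We pad $z$ so that it becomes orthogonal to the normal reports. For $j\in\cN$ put $y_j=(z\cdot r_j)/(1-\norm{r_j}^2)$, and let
\[
\widehat z=\Big(z,\ -\sum_{j\in\cN}y_j\sqrt{1-\norm{r_j}^2}\,\mathbf e_j\Big).
\]
Then $\widehat z\cdot\widehat u_j=0$ for $j\in\cN$. The two hypotheses give
\[
\Lambda^2(Z+\norm y^2)\ge\Big\|z+\sum_{\cN}y_jr_j\Big\|^2\ge\norm z^2+2\sum_\cN y_j\,z\cdot r_j+\sum_\cN y_j^2\norm{r_j}^2-\eta\Lambda^2\norm y^2 .
\]
Using $(1+\eta)\Lambda^2=1$, this rearranges to $\norm{\widehat z}^2=\norm z^2+\sum_\cN y_j^2(1-\norm{r_j}^2)\le\Lambda^2Z\le Z$.

Let $(w,b)$ solve \eqref{eq:game}. The error vector consists of the first $d$ coordinates of $\widehat z+\sum_\cN\widehat u_j-\sum_jw_j\widehat u_j$. By orthogonality, the squared norm of the latter is
\[
\norm{\widehat z}^2+Q_P(w,\mathbf 1)-2\,\widehat z\cdot\Big(\sum_jw_j\widehat u_j-\sum_\cN b_j\widehat u_j\Big)\le(1+1/k)Z+J_P(w,b).
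\]
By Lemma~\ref{lem:game}, \eqref{eq:dual} and $f\le V$, this is at most $(1+8\sqrt\eta)(1+3\sqrt\eta)V$. Undoing the scaling multiplies it by $(1+\eta)\Lambda^2$. Finally, $(1+\eta)(1+3\sqrt\eta)\le1+8\sqrt\eta$ for $\eta\le1$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\bR(\theta)$ be the matrix of the vectors \eqref{eq:r} at $\theta$, and let $\bR^*=\bR(\theta^*)$. If $C_2$ is large enough, then with probability at least $1-\delta$,
\begin{align}
\norm{\bR^*}&\le(1+C\kappa)\sigma_1\sqrt d,\label{eq:c1}\\
\norm{\off(\bR^*)}&\le C\sigma_1\sqrt t\,\norm{\bR^*},\label{eq:c2}\\
\norm{\bR(\theta)-\bR^*}&\le\sigma_1+C\sigma_2\sqrt{d_2}\,\norm{\theta-\theta^*}\quad\text{for all }\theta\in\Theta.\label{eq:c3}
\end{align}
\end{lemma}
\begin{proof}
We first adapt the Gaussian averaging argument of \cite{hsu}. Suppose that $X\in\mathbb R^d$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{v\cdot X}\le e^{\norm v^2/2}\quad\text{for }\norm v\le M .
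\end{equation}
We claim that
\begin{equation}\label{eq:tail}
\Prob(\norm X\ge y)\le2e^{-(y-\sqrt d)^2/2}\quad\text{for }\sqrt d<y\le M-\sqrt{2d}.
\end{equation}
Let $g$ be standard Gaussian, $b=\sqrt{1-d/y^2}$ and $\Phi(x)=\E[e^{b\,g\cdot x};\ \norm g\le M]$. By symmetry, $\Phi$ is a nondecreasing function of $\norm x$. By \eqref{eq:mgf}, $\E\Phi(X)\le(y^2/d)^{d/2}\le e^{y\sqrt d-d}$. For $\norm x=y$, we have $\Phi(x)=e^{b^2y^2/2}\,\Prob(\norm{g+bx}\le M)\ge\frac12e^{(y^2-d)/2}$. Markov's inequality gives \eqref{eq:tail}.

Each column of $\bR(\theta)$ is a linear combination of the $Nn$ independent noise vectors. In $r_j$, the coefficient is $-\tau$ on the deposited points of client $j$ and $1/(n\tau)$ on its other points. In $r_0$, every coefficient is $-1/\sqrt{Nn}$. These $N+1$ coefficient vectors are orthonormal, and their entries are at most $1/\sqrt s$ in absolute value. Each point appears in only two columns. Hence, for $\norm x\le1$, the coefficients of $\bR(\theta)x$ have Euclidean norm at most $1$ and absolute values at most $\sqrt{2/s}$. By Assumption 3 and \eqref{eq:cond}, the vectors
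\[
\frac{\bR^*x}{\sigma_1}\qquad\text{and}\qquad\frac{(\bR(\theta)-\bR^*)x}{\sigma_2\norm{\theta-\theta^*}}
\]
satisfy \eqref{eq:mgf} with $M^2=C_2(d+t)/2$ and $M^2=C_2d_2/2$, respectively. For large $C_2$, these ranges cover all the uses below. We use standard bounds on nets \cite[Ch.~4]{vershynin}, and allow failure probability $\delta/6$ in each of three union bounds.

For \eqref{eq:c1}, take a net of the unit sphere of $\mathbb R^{N+1}$ with mesh $e_0=\frac12\min\{1,(t/d)^{1/4}\}$. The logarithm of its size is at most $(N+1)\log(3/e_0)\le C(t+\sqrt{td})\le C\kappa^2d$. By \eqref{eq:tail}, $\norm{\bR^*x}\le(1+C\kappa)\sigma_1\sqrt d$ on the net. Passing to the sphere costs a factor $(1-e_0)^{-1}\le1+\min\{1,\kappa\}$.

For \eqref{eq:c2}, we use the decoupling identity
\[
x^\top\off(\bR^*)x=\frac4{2^N}\sum_{U\subseteq[N]}\Big(\sum_{j\in U}x_jr_j\Big)\cdot\Big(\sum_{j\in[N]\setminus U}x_jr_j\Big).
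\]
The two factors are independent, and for a unit vector $x$ the first has norm at most $\norm{\bR^*}$. Condition on the first factor and apply Chernoff's bound to the second. Their inner product then exceeds $y\sigma_1\norm{\bR^*}$ in absolute value with probability at most $2e^{-y^2/2}$, for $y\le M$. Take $y=C\sqrt t$ and a union bound over all $U$ and over a $\frac14$-net of at most $9^N$ unit vectors. This gives \eqref{eq:c2}.

For \eqref{eq:c3}, take a net of $\Theta$ that contains $\theta^*$ and has mesh $\sigma_1/(3L_2\sqrt{Nn})$, together with a $\frac12$-net of the unit sphere of $\mathbb R^{N+1}$. There are at most $e^{Cd_2}$ pairs. By \eqref{eq:tail}, $\norm{\bR(\theta')-\bR^*}\le C\sigma_2\sqrt{d_2}\norm{\theta'-\theta^*}$ at every net point $\theta'$. On the event of Assumption 2, $r_j$ is $2L_2\sqrt n$-Lipschitz and $r_0$ is $2L_2\sqrt{Nn}$-Lipschitz, so $\bR$ is $3L_2\sqrt{Nn}$-Lipschitz. The net point $\theta'$ nearest to $\theta$ thus satisfies $\norm{\bR(\theta)-\bR(\theta')}\le\sigma_1$. It also satisfies $\norm{\theta'-\theta^*}\le2\norm{\theta-\theta^*}$, because $\theta^*$ is in the net. This proves \eqref{eq:c3}.
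\end{proof}

We now prove the theorem by induction on $i$, on the event of Lemma~\ref{lem:conc}. This event depends only on the clean data. The case $i=0$ holds because $D_0\ge D$.

Suppose that $\theta=\theta^{(i-1)}$ is within $D_{i-1}$ of $\theta^*$. For large $C_1$, \eqref{eq:c1}, \eqref{eq:c3} and $1\le\sqrt t\le\kappa\sqrt d$ show that $\norm{\bR^*}$ and $\norm{\bR(\theta)}$ are at most $\Lambda_i$. Deleting the diagonal of a matrix at most doubles its norm, so
\[
\norm{\off(\bR(\theta))}\le\norm{\off(\bR^*)}+4\Lambda_i\norm{\bR(\theta)-\bR^*}\le C_1\Lambda_i\big(\sigma_1\sqrt t+\sigma_2\sqrt{d_2}\,D_{i-1}\big).
\]
Also $\norm{\off(\bR(\theta))}\le\Lambda_i^2$, since this matrix is the difference of two positive semidefinite matrices of norm at most $\Lambda_i^2$. Hence Lemma~\ref{lem:agg} applies.

Fix $C_1$, and put $\omega=\sqrt{\Gamma_2/\mu}\le1$. From the definitions,
\[
\frac{\Lambda_i}{\sqrt{\neff}}=(1+C_1\kappa)\Gamma_1+C_1\Gamma_2D_{i-1},\qquad
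\frac{\eta_i\Lambda_i}{\sqrt{\neff}}\le C_1\big(\min\{\kappa,\kappa^2\}\Gamma_1+\Gamma_2D_{i-1}\big).
\]
The geometric mean of the two left sides is $\sqrt{\eta_i}\Lambda_i/\sqrt{\neff}$. Therefore
\[
\norm{\widehat g-\nabla F(\theta)}\le\Gamma_1+C\Big(\kappa\Gamma_1+\sqrt{\Gamma_1\Gamma_2D_{i-1}}+\Gamma_2D_{i-1}\Big)\le(1+C_3\kappa+C_3\omega)\Gamma_1+C_3\omega\mu D_{i-1},
\]
where $C_3$ is an absolute constant that does not depend on $C_2$.

By strong convexity and smoothness, the map $\theta\mapsto\Pi_\Theta(\theta-\nabla F(\theta)/L)$ fixes $\theta^*$ and is $(1-\mu/L)$-Lipschitz. As $\Pi_\Theta$ is nonexpansive,
\[
\norm{\theta^{(i)}-\theta^*}\le\Big(1-(1-C_3\omega)\frac\mu L\Big)D_{i-1}+(1+C_3\kappa+C_3\omega)\frac{\Gamma_1}L .
\]
Take $C_2\ge\max\{4C_3^2,4C_3\}$. Then $C_3\omega\le\frac12$ and $(1+C_3\kappa+C_3\omega)/(1-C_3\omega)\le1+C_2\kappa+C_2\omega$. The right side is thus at most $D_i$.
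\end{proof}

\section{Lower Bound}
The lower bound holds already for \textit{Gaussian instances}, in which
\[
l(\theta;\zeta)=\tfrac\mu2\norm\theta^2-\zeta\cdot\theta,\qquad\mathcal D_j=\mathsf N(\nu_j,\sigma_1^2I_d),\qquad\Theta=\{\norm\theta\le\beta/\mu\}.
\]
With $\bar\nu=\frac1N\sum_j\nu_j$, we require $\norm{\bar\nu}\le\beta$ and $\norm{\nu_j-\bar\nu}\le\beta$ for all $j$. Then $\theta^*=\bar\nu/\mu$ and the heterogeneity is at most $\beta$. Assumptions 1--3 hold with $D=2\beta/\mu$, $L=L_1=\mu$, $\gamma_1=\gamma_2=0$ and any $\sigma_2>0$.

A \textit{protocol} is any interactive, possibly randomized, procedure in which the server holds the deposited samples and each client holds its own dataset. Clients may even be asked to upload all their data.

\begin{theorem}\label{thm:lower}
Suppose that a protocol outputs $\widehat\theta$ with $\Prob(\norm{\widehat\theta-\theta^*}>\mathcal E)\le\delta$ for every Gaussian instance and every behavior of at most $f$ faulty clients. Let $\delta'=\delta+(N+1)e^{-d/2}$. Then
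\[
\mathcal E^2\ge\frac{(1-4\sqrt{\delta'})\big(1-\frac1{6N}\big)}{1+4\sigma_1^2d/(s\beta^2)}\cdot\frac{\Gamma_1^2}{\mu^2}.
\]
The factor $1-\frac1{6N}$ can be omitted if $f\le N/4$ or $f\ge N/2$. The bound holds even if the faulty set is fixed throughout training.
\end{theorem}

\begin{proof}
We choose the instance and the faults at random, compute the posterior variance of $\bar\nu/\mu$, and convert it into a bound on $\mathcal E$. We may assume that $4\sqrt{\delta'}<1$.

\textit{(a) The prior.} Draw the $\nu_j$ independently from $\mathsf N(0,\frac{\beta^2}{4d}I_d)$. By Gaussian concentration, they fail to form a Gaussian instance with probability at most $(N+1)e^{-d/2}$. Put
\[
s_0=4\sigma_1^2d/\beta^2,\quad s'=s+s_0,\quad n'=n+s_0,\quad\tau'=\sqrt{1/s'-1/n'},\quad a'=s'/(n-s)\ge a .
\]
Let $X_j=\frac1{s'}\sum_{m\le s}\zeta_{j,m}$ and $Y_j=\frac1{n'}\sum_{m\le n}\zeta_{j,m}$. These are the posterior means of $\nu_j$ given $s$ and $n$ points, and the posterior variances per coordinate are $\sigma_1^2/s'$ and $\sigma_1^2/n'$. Increments of a Gaussian martingale are independent. Hence the vectors
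\[
r_j=\frac{Y_j-X_j}{\sigma_1\tau'}\quad(j\in[N]),\qquad r_0=\frac1{\sigma_1}\sqrt{\frac{n'}N}\sum_j(\nu_j-Y_j),
\]
which replace \eqref{eq:r} in this proof, are independent standard Gaussians, independent of the $X_j$. Moreover,
\begin{equation}\label{eq:nu}
\bar\nu=\frac1N\sum_jX_j+\frac{\sigma_1\tau'}NS,\qquad S=\sqrt{Na'}\,r_0+\sum_{j=1}^Nr_j .
\end{equation}
The deviations of the deposited points from their mean, and of the other points from their mean, are independent of all these vectors.

\textit{(b) The faults.} Let $f_0=\lceil Nq_*\rceil$ if $f<N/2$, and $f_0=f$ otherwise. Fix $f-f_0$ disjoint pairs of clients, and call the other $N_0=N-2f+2f_0$ clients \textit{singles}. Choose the faulty set $\cF$ uniformly among the sets consisting of one member of each pair and $f_0$ singles. Put
\[
z=\sqrt{Na'}\,r_0+\sum_{j\in\cF}r_j,\qquad Z=Na'+f,\qquad\lambda_0=\frac{\big[N_0-f_0-\sqrt{(Na+f)f_0}\,\big]_+}{N_0}.
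\]
Since $a'\ge a$, there is $\varrho\in[0,1]$ with
\begin{equation}\label{eq:rho}
N_0-f_0-\varrho\sqrt{Zf_0}=\lambda_0N_0 .
\end{equation}
Each faulty client translates its $n-s$ undeposited points by a common vector, so that its residual $r_j$ becomes a vector $u_j$. It then follows the protocol on the altered dataset. For normal clients put $u_j=r_j$. The faulty member of a pair takes the negative of its partner's residual. A faulty single takes
\[
u_j=\chi_j-\bar\chi+\frac1{\sqrt{f_0}}\Big(-\varrho\frac z{\sqrt Z}+\sqrt{1-\varrho^2}\,\chi_0\Big),
\]
where $\chi_0$ and the $\chi_j$ are fresh standard Gaussians, and $\bar\chi$ is the mean of the $\chi_j$ over the faulty singles. Given $\cF$, the vector in parentheses is standard Gaussian. So the $u_j$ of the faulty singles are independent standard Gaussians, independent of the normal residuals.

\textit{(c) The posterior.} Let $O$ consist of all the datasets after alteration and all the randomness of the protocol. Then $\widehat\theta$ is a function of $O$. For every value of $\cF$, the singles have independent standard Gaussian $u_j$, and each pair has an independent standard Gaussian vector and its negative. Thus $\cF$ is independent of $O$.

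We have $S=z+\sum_{j\notin\cF}u_j$, and Gaussian conditioning gives
\[
\E[S\mid O,\cF]=\sum_{j\notin\cF}u_j-\varrho\sqrt{Z/f_0}\sum_{\text{faulty singles}}u_j ,
\]
where the last term is absent if $f_0=0$. Now average over $\cF$. The pairs cancel, and \eqref{eq:rho} gives $\E[S\mid O]=\lambda_0\sum_{\text{singles}}u_j$.

Given $\cF$, the vector $S-\E[S\mid O]$ is a centered isotropic Gaussian. By \eqref{eq:rho}, the covariance per coordinate of $S$ with $\sum_{\text{singles}}u_j$ is $\lambda_0N_0$. The variance per coordinate of the difference is therefore $N(1+a'-\phi_0)$, where $\phi_0=\lambda_0^2N_0/N\in[0,1]$. This does not depend on $\cF$. By \eqref{eq:nu}, $W=(\bar\nu-\E[\bar\nu\mid O])/\mu$ is a centered Gaussian vector with
\[
V:=\E\norm W^2=\frac{\sigma_1^2d}{\mu^2N}\Big(\frac{1-\phi_0}{s'}+\frac{\phi_0}{n'}\Big)\ge\frac s{s'}\cdot\frac{\sigma_1^2d}{\mu^2N}\Big(\frac{1-\phi_0}s+\frac{\phi_0}n\Big),\qquad\E\norm W^4\le3V^2 .
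\]

If $f\ge N/2$, then $\phi_0=0=\cG$. Otherwise $\phi_0=\phi(f_0/N)$, which equals $\cG$ when $f\le N/4$, because then $q_*=\epsilon$. In the remaining range, Lemma~\ref{lem:param} gives $\phi_0\le\cG+\frac1{8N}$ and $\cG\le\phi(\epsilon)\le(1-2\epsilon)^2\le\frac14$. There $N/\neff\ge\frac3{4s}$, and so
\[
\frac{1-\phi_0}s+\frac{\phi_0}n\ge\frac N\neff-\frac1{8Ns}\ge\Big(1-\frac1{6N}\Big)\frac N\neff .
\]
It remains to prove that $\mathcal E^2\ge(1-4\sqrt{\delta'})V$.

\textit{(d) From variance to confidence.} Let $H$ be the event $\norm{\widehat\theta-\bar\nu/\mu}\le\mathcal E$, so that $\Prob(H^c)\le\delta'$. Put $\pi=\Prob(H\mid O)$, $V_O=\E[\norm W^2\mid O]$ and $y=\widehat\theta-\E[\bar\nu\mid O]/\mu$. Since $\E[W\mid O]=0$, Cauchy--Schwarz gives $\norm{\E[W\mathbf 1_H\mid O]}^2\le\pi(1-\pi)V_O$. Therefore
\begin{align*}
\mathcal E^2\ge\E\big[\norm{W-y}^2\mathbf 1_H\mid O\big]&\ge\E\big[\norm W^2\mathbf 1_H\mid O\big]-2\norm y\sqrt{\pi(1-\pi)V_O}+\pi\norm y^2\\
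&\ge\E\big[\norm W^2\mathbf 1_H\mid O\big]-(1-\pi)V_O .
\end{align*}
Take expectations and use $\E V_O^2\le\E\norm W^4\le3V^2$. This gives
\[
\mathcal E^2\ge V-\E\big[\norm W^2\mathbf 1_{H^c}\big]-\E\big[V_O\mathbf 1_{H^c}\big]\ge\big(1-2\sqrt{3\delta'}\big)V\ge(1-4\sqrt{\delta'})V.\qedhere
\]
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the precise form of \eqref{eq:main}.

\begin{corollary*}
Consider the problems satisfying Assumptions 1--3 and \eqref{eq:cond}, with $L_1\ge\mu$, $D\ge2\beta/\mu$ and heterogeneity at most $\beta$. Let $\delta$, $t/d$, $\Gamma_2/\mu$ and $\sigma_1^2d/(s\beta^2)$ tend to zero, and suppose that $f\le N/4$ or $N\to\infty$. Then the smallest error that a protocol can guarantee over this class with probability $1-\delta$ is $(1+o(1))(\sigma_1/\mu)\sqrt{d/\neff}$, and ResidualFL attains it.
\end{corollary*}

\begin{remark}
Less heterogeneity often suffices. If $m$ divides both $N$ and $f$, merge the clients into groups of $m$ with a common distribution, and apply Theorem~\ref{thm:lower} with $(N/m,f/m,ms,mn)$ in place of $(N,f,s,n)$. This leaves $\neff$ unchanged. For example, if $f=N/5$, the constant is exact as soon as $\beta\gg\sigma_1\sqrt{d/(Ns)}$, that is, as soon as $\beta/\mu$ is large compared with the error floor itself.
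\end{remark}

\end{document}
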